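\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\title{A short consistency proof for binned deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Madrid-Padilla, Polson and Scott showed that a sieve likelihood estimator built
from histogram counts recovers a mixing density in $L^1$, almost surely. We give
a short, self-contained proof of their theorem. Once the log-likelihood is written
as an integral of a function of quantiles, Fatou's lemma yields one deterministic
inequality that implies both existence and consistency. The proof needs no suprema
of the likelihood over neighborhoods, no covering argument and no general theorem
on sieves, and it treats binned and unbinned data together. It also removes the
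regularity conditions on the error density and gives a nonrandom bound on the
growth of the sieve.
\end{abstract}

\section{Sieve deconvolution in mixture models}

\subsection{Introduction}

Let $y_1,y_2,\ldots$ be independent observations with density
\[
(\phi*f_0)(t)=\int_\R f_0(t-z)\,\phi(z)\,dz ,
\]
where the error density $\phi$ is known and the mixing density $f_0$ is to be
estimated. \citet{mps}, henceforth MPS, reduce the sample to a histogram and fit
$f_0$ by maximum likelihood while controlling the roughness of its logarithm.
Their Theorem~1 concerns the version of this procedure in which the likelihood is
maximized over a sieve $S_1\subset S_2\subset\cdots$. It states that maximizers
exist, and that they converge to $f_0$ in $L^1$ almost surely if the sieve index
grows slowly enough with the sample size.

In this paper we prove that theorem in three short steps, using only textbook
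analysis and probability. Section~\ref{sec:approach} explains the idea,
Section~\ref{sec:theory} states the result, and the appendix contains the whole
proof. References to the numbered parts of MPS follow the arXiv version.

\section{Connections with earlier work}

The classical route to consistency is due to \citet{wald}. One takes the supremum
of the likelihood over a small ball, controls its expected logarithm as the ball
shrinks, and covers the distant parameters by finitely many such balls.
\citet{kw} applied this method to mixtures, and \citet{gh} to slowly growing
sieves. \citet{chen} gives streamlined accounts of the Wald and Kiefer--Wolfowitz
proofs and of the variant of \citet{pfanzagl}. These accounts concern unbinned
data and keep both the local suprema and the finite cover. Pfanzagl's variant also
uses convexity of the model, which $S_m$ need not have.

The only earlier proof of the present theorem that we know is that of MPS, which
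belongs to this tradition. It verifies the hypotheses of Theorem~1 of \citet{gh}
and cites that result for unbinned data. For binned data it then carries out
Wald's argument separately, through the portmanteau theorem, finite covers,
products of likelihood ratios and an induction. We keep one idea from it:
compactness of $S_m$ comes from the Arzel\`a--Ascoli theorem and tightness. We
reprove this below, treating all derivatives at once.

In technique, the closest work is that of \citet{dss} on log-concave densities.
They regard the log-likelihood as a function of both the candidate density and the
data distribution, and obtain consistency from a deterministic continuity theorem.
We borrow this viewpoint, together with the familiar device of combining a
convergent subsequence, a Skorokhod representation and Fatou's lemma. On the line,
quantile functions provide the representation explicitly.

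Finally, one-sided limit inequalities are central to the epi-convergence approach
to estimation; see \citet{rw}. General Fatou lemmas for weakly converging measures
appear in \citet{serfozo}, \citet{fkz} and \citet[Theorem~3.3]{fkr}, the last with
an application to sieves. Our inequality is an elementary instance of these
results, and we prove it directly. Our contribution is the observation that this
instance is enough to replace the machinery above.

\section{A quantile argument}
\label{sec:approach}

\subsection{Binned counts}

Suppose that $y_1,\ldots,y_n$ fall into disjoint intervals $I_1,\ldots,I_{D_n}$,
with counts $x_j$ and representative points $\xi_j\in I_j$. The intervals and
points may depend measurably on the data. Write $F$ for the distribution function
of $\phi*f_0$, $F_n$ for the empirical distribution function, and
\[
G_n(t)=\frac1n\sum_{j=1}^{D_n}x_j\,\mathbf 1\{\xi_j\le t\}
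\]
for its binned counterpart. For any distribution function $G$, let
$G^{-1}(u)=\inf\{t:G(t)\ge u\}$ and
\begin{equation}
\label{eq:L}
L(f,G)=\int_\R\log(\phi*f)\,dG
      =\int_0^1\log(\phi*f)\bigl(G^{-1}(u)\bigr)\,du .
\end{equation}
The binned log-likelihood is $nL(f,G_n)$.

\subsection{Overview of the argument}

In the first integral in (\ref{eq:L}), the measure changes with the data. In the
second it is fixed, and the integrand is bounded above on each $S_m$. The ordinary
Fatou lemma therefore applies even when $f$ and $G$ vary together. Holding $G$
fixed shows that maximizers exist. Letting $G$ approach $F$ shows that a density
which fits nearly as well as a population maximizer must be close to one. The data
enter only at the end, through the two numbers $\|G_n-F\|_\infty$ and
$L(f_m,G_n)$, where $f_m$ is a single population maximizer in $S_m$.

\section{Theoretical properties}
\label{sec:theory}

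Fix an integer $k\ge1$ and a number $q>0$. Put $d(f,g)=\int|f-g|$ and
$J_{k,q}(g)=\int|g^{(k+1)}|^q$, and let $D_{\rm KL}$ be the Kullback--Leibler
divergence. Call a positive function $f=e^g$ \emph{$b$-regular} if $g^{(k+1)}$ is
$b$-Lipschitz and
\[
\max\bigl\{\|f\|_\infty,\ \|g^{(k+1)}\|_\infty,\
|g(0)|,\ldots,|g^{(k)}(0)|\bigr\}\le b .
\]

\paragraph{Assumptions and definitions}
The following are the six hypotheses of MPS, in their order.

\begin{assumption}
$A$ is a class of positive probability densities on $\R$. Each $f\in A$ is
$b$-regular for some $b$ and has $J_{k,q}(\log f)<\infty$.
\end{assumption}

\begin{assumption}
\label{as:sieve}
The nonempty sets $S_1\subset S_2\subset\cdots\subset A$ are each tight, and their
union is $d$-dense in $A$. There are constants $T_m,K_m>0$ such that every
$f\in S_m$ is $T_m$-regular and has $J_{k,q}(\log f)\le K_m$.
\end{assumption}

\begin{assumption}
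\label{as:data}
The observations are independent with density $\phi*f_0$, where $f_0\in A$, the
density $\phi$ and its derivative are bounded, and $L(f_0,F)<\infty$.
\end{assumption}

\begin{assumption}
\label{as:approx}
The set $A_m$ of minimizers of $f\mapsto D_{\rm KL}(\phi*f_0\,\|\,\phi*f)$ over
$S_m$ satisfies $\sup_{\alpha\in A_m}d(\alpha,f_0)\to0$ as $m\to\infty$.
\end{assumption}

\begin{assumption}
\label{as:bins}
Almost surely, $\max_jx_j/n\to0$.
\end{assumption}

\begin{assumption}
\label{as:lln}
For each $m$ there is $f_m\in A_m$ such that $L(f_m,G_n)\to L(f_m,F)$ almost
surely. This is not required for unbinned data, that is, when $G_n=F_n$.
\end{assumption}

We read these hypotheses as the proof in MPS does, which involves two conventions.
\begin{itemize}
\item[(R1)] A positive density that is a $d$-limit of members of $S_m$, is
$T_m$-regular, and obeys the bound $K_m$ belongs to $S_m$. This is the inference
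that ends their Step~3.
\item[(R2)] The condition $L(f_0,F)<\infty$ means that this integral is finite.
Their Step~6 uses this to pass from divergences to expected log-likelihoods.
\end{itemize}
Section~\ref{sec:examples} shows that the theorem is false if either convention is
dropped.

\begin{theorem}[MPS, Theorem 1]
\label{thm:main}
Under Assumptions 1--6, the set $M^n_m$ of solutions of
\[
\underset{f\in S_m}{\text{minimize}}\quad
-\sum_{j=1}^{D_n}x_j\log(\phi*f)(\xi_j)
\]
is nonempty for all $m$ and $n$. Moreover, there are nonrandom integers
$N_1<N_2<\cdots$ such that, with probability one,
\[
\sup_{\beta\in M^n_{m_n}}d(\beta,f_0)\to0
\]
for every sequence $m_n\to\infty$ that satisfies $N_{m_n}\le n$ for all large $n$.
\end{theorem}

The last condition makes ``slowly enough'' precise: $m_n$ must eventually be at
most $\max\{m:N_m\le n\}$, a deterministic sequence that tends to infinity. The
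corresponding thresholds in Step~6 of MPS depend on the sample path. As in MPS, no
restriction is placed on the growth of $T_m$ or $K_m$.

\section{Examples}
\label{sec:examples}

These examples explain the two conventions. They play no part in the proof.

\subsection{A sieve that omits its limits}

Take $k=2$, let $\phi$ and $f_0$ be standard normal, and leave the data unbinned.
Let $A$ and every $S_m$ consist of the $N(\theta,1)$ densities with rational
$\theta\in[-1,1]$. Assumptions 1--6 and (R2) hold, with $T_m=2$, $K_m=1$ and
$A_m=\{f_0\}$. Up to an additive constant the objective is $n(\theta-\bar y)^2/4$.
Almost surely, $\bar y$ is irrational and lies in $(-1,1)$ for all large $n$, and
then $M^n_m$ is empty. So (R1) cannot be dropped.

\subsection{A marginal with infinite entropy}

Take $k=q=1$ and a smooth density $\phi$ with compact support. Let $h_a$ be the
density proportional to $(e+t^2)^{-1/2}\{\log(e+t^2)\}^{-a}$, and put $f_0=h_2$
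and $A=S_m=\{h_2,h_{3/2}\}$. The second derivatives of $\log h_a$ are bounded,
integrable and Lipschitz, and $(\phi*h_a)/h_a\to1$ at infinity. Hence
$L(f_0,F)=-\infty$, the ratio $(\phi*h_{3/2})/(\phi*f_0)$ tends to infinity, and
$A_m=\{f_0\}$.

Give each observation its own bin, with $[y^*,\infty)$ as the bin of the largest
observation $y^*$. Let every other observation represent itself. Represent $y^*$
by the least integer $\xi\ge y^*$ for which
$(\phi*f_0)(\xi)\le(\phi*f_0)(y^*)$ and $h_{3/2}$ has strictly larger binned
likelihood than $f_0$. By the strong law,
$L(f_0,G_n)\le L(f_0,F_n)\to-\infty$ almost surely. Thus (R1) and the literal
Assumptions 1--6 hold, yet $M^n_m=\{h_{3/2}\}$ for all $m$ and $n$. So (R2) cannot
be dropped.

\section{Discussion}

The proof uses no property of $\phi$ other than that it is a probability density.
The bounds on $\phi$ and $\phi'$ can therefore be deleted from
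Assumption~\ref{as:data}, which admits uniform, exponential and unbounded error
densities. Nesting and denseness of the sieve are also unused. Since one event of
probability one serves all admissible sequences, $m_n$ may be chosen from the
data. Like the original argument, ours gives neither a rate of convergence nor
explicit values of $N_m$.

\appendix

\section{Technical supplement}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
For $f\in S_m$ we have $0<\phi*f\le T_m$, so $L(f,H)$ is defined in
$[-\infty,\log T_m]$ for every distribution function $H$. The maximizers of
$L(\cdot,G_n)$ on $S_m$ form $M^n_m$. Those of $L(\cdot,F)$ form $A_m$, because
$D_{\rm KL}(\phi*f_0\,\|\,\phi*f)=L(f_0,F)-L(f,F)$ by (R2). The index $m$ is fixed
in Steps 1 and 2.

\medskip\noindent
\textbf{Step 1.} \emph{Let $\beta_l\in S_m$, and let $H_l,H$ be distribution
functions with $H_l^{-1}\to H^{-1}$ pointwise on $(0,1)$. Then there is
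$\beta\in S_m$ such that, along a subsequence,}
\begin{equation}
\label{eq:key}
d(\beta_l,\beta)\to0
\qquad\text{and}\qquad
\limsup_l L(\beta_l,H_l)\le L(\beta,H).
\end{equation}

Put $g_l=\log\beta_l$. Taylor's formula at $0$ gives
$|g_l^{(j)}(t)|\le T_me^{|t|}$ for $0\le j\le k+1$, and $g_l^{(k+1)}$ is
$T_m$-Lipschitz. The vector functions $(g_l,g_l',\ldots,g_l^{(k+1)})$ are thus
uniformly bounded and equicontinuous on each bounded interval. By the
Arzel\`a--Ascoli theorem a subsequence converges locally uniformly, necessarily to
a limit of the form $(g,g',\ldots,g^{(k+1)})$. Then $\beta=e^g$ is $T_m$-regular,
and $J_{k,q}(g)\le K_m$ by Fatou's lemma. Tightness gives $\int\beta=1$, so
$d(\beta_l,\beta)\to0$ by Scheff\'e's lemma, and $\beta\in S_m$ by (R1).

Since $\beta_l\to\beta$ locally uniformly and $\beta_l\le T_m$, dominated
convergence gives, for each $u\in(0,1)$,
\[
(\phi*\beta_l)\bigl(H_l^{-1}(u)\bigr)
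=\int_\R\beta_l\bigl(H_l^{-1}(u)-z\bigr)\phi(z)\,dz
\;\longrightarrow\;(\phi*\beta)\bigl(H^{-1}(u)\bigr).
\]
The logarithms of these functions of $u$ are at most $\log T_m$. Fatou's lemma on
$(0,1)$ and (\ref{eq:L}) now give (\ref{eq:key}).

\medskip\noindent
\textbf{Step 2.} Apply Step 1 with $H_l=H$ to a maximizing sequence for
$L(\cdot,H)$. This shows that the maximum over $S_m$ is attained, so $M^n_m$ and
$A_m$ are nonempty. For unbinned data, Assumption~\ref{as:lln} then holds for any
$f_m\in A_m$, by the strong law for variables that are bounded above.

Put $r_m=1/m+\sup_{\alpha\in A_m}d(\alpha,f_0)$. \emph{There is $\delta_m>0$ such
that, for every distribution function $H$ and every $\beta\in S_m$,}
\begin{equation}
\label{eq:stable}
\|H-F\|_\infty\le\delta_m
\ \text{ and }\
L(\beta,H)\ge L(f_m,F)-\delta_m
\quad\Longrightarrow\quad
d(\beta,f_0)<r_m .
\end{equation}

If not, choose for each $l$ a pair $(H_l,\beta_l)$ that violates (\ref{eq:stable})
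with $1/l$ in place of $\delta_m$. For $u\in(0,1)$ and large $l$,
\[
F^{-1}(u-1/l)\le H_l^{-1}(u)\le F^{-1}(u+1/l).
\]
As $F$ has a positive density, $F^{-1}$ is continuous, so $H_l^{-1}\to F^{-1}$
pointwise. Step~1 gives $\beta\in S_m$ with $L(\beta,F)\ge L(f_m,F)$ and
$d(\beta,f_0)\ge r_m$. The first inequality puts $\beta$ in $A_m$, and the second
then contradicts the definition of $r_m$.

\medskip\noindent
\textbf{Step 3.} Moving $y_i$ within its bin can change $\mathbf 1\{y_i\le t\}$
only if that bin contains $t$. Hence $\|G_n-F_n\|_\infty\le\max_jx_j/n$. By
Assumption~\ref{as:bins} and the Glivenko--Cantelli theorem,
$\|G_n-F\|_\infty\to0$ almost surely. Together with Assumption~\ref{as:lln}, this
shows that for each $m$ the event
\[
E_{m,n}=\bigl\{\|G_n-F\|_\infty\le\delta_m,\ \
L(f_m,G_n)\ge L(f_m,F)-\delta_m\bigr\}
\]
almost surely occurs for all large $n$. We can therefore choose integers
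$N_1<N_2<\cdots$ with
\[
\mathbb P\Bigl(\,\bigcap_{n\ge N_m}E_{m,n}\Bigr)\ge1-2^{-m}.
\]
By the Borel--Cantelli lemma, almost every outcome lies in all but finitely many
of these intersections. Fix such an outcome, and let $m_n\to\infty$ with
$N_{m_n}\le n$ eventually. Then $E_{m_n,n}$ occurs for all large $n$. Every
$\beta\in M^n_{m_n}$ has $L(\beta,G_n)\ge L(f_{m_n},G_n)$, so for these $n$
(\ref{eq:stable}) gives
\[
\sup_{\beta\in M^n_{m_n}}d(\beta,f_0)\le r_{m_n}.
\]
The right side tends to $0$ by Assumption~\ref{as:approx}.
\end{proof}

\end{document}
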